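# Parallel Batch-Invariant Frequency Estimation in O(1/ε) Words

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parallel frequency summary of Tangwongsan, Tirthapura, and Wu gives answers that depend on where the stream is cut into minibatches. The dependence can be as large as the error bound itself. We ask whether it can be removed without giving up space or parallelism, and we show that it can. In the infinite window setting, we give a deterministic streaming algorithm that retains $O(1/\varepsilon)$ words and estimates every frequency to within $\varepsilon m$ after $m$ elements. A parallel procedure ingests a minibatch and reaches *exactly* the state that this algorithm would reach one element at a time. For streams of length at most $N$ over a universe of size $U$, a minibatch of size $\mu$ takes $\mathrm{polylog}(N,U)$ depth and $O(\mu+1/\varepsilon)$ amortized expected work. To our knowledge, earlier deterministic techniques achieve such invariance in low depth only with nearly a $\log N$ factor more space, or with space quadratic in $1/\varepsilon$. We also show that the Misra-Gries algorithm is unlikely to admit such a procedure. When the number of counters is part of the input, computing its final state is CC-hard, and a natural batched version is P-complete.

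### Keywords

parallel streaming; heavy hitter; determinism; comparator circuits

## 1. INTRODUCTION

A system that processes a stream in minibatches decides where one minibatch ends and the next begins. The decision typically reflects timers and machine load. Two replicas reading the same stream, or a run and its replay, may therefore cut the stream differently, and it is natural to want the same answers from both.

Tangwongsan, Tirthapura, and Wu [TTW14] showed how to estimate frequencies in this model with $O(1/\varepsilon)$ words, linear work, and polylogarithmic depth. Their algorithm adds the histogram of a minibatch to a Misra-Gries (MG) summary [MG82] and then subtracts a common cutoff from all counters.

This rule is sensitive to the cuts. Take $S$ counters and a stream made of $q$ copies of each of $S$ items, followed by $q$ distinct new items. As a single minibatch, this stream leaves every counter at $q-1$. Fed one element at a time, it leaves every counter at $0$. On a stream of length $m$, the two runs differ by $m/(S+1)-1$, essentially the whole permitted error.

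Call a minibatch algorithm *batch-invariant* if its state depends only on the sequence of elements received so far. Equivalently, it is a sequential streaming algorithm that can be fast-forwarded. Our question is the following:

> *Can a deterministic frequency summary be batch-invariant, use $O(1/\varepsilon)$ words, and still ingest a minibatch in linear work and polylogarithmic depth?*

There are two obvious approaches. The first is to reproduce MG exactly, either element by element or on a fixed grid of small batches. We show that both versions are hard to parallelize.

The second is to use a summary that is easy to fast-forward. Lossy Counting [MM02] decrements on a fixed schedule, so its counters evolve independently, but it needs $O(\varepsilon^{-1}\log(\varepsilon N))$ words. Merging MG summaries along a fixed tree of polylogarithmic fan-in needs $O(\varepsilon^{-1}\log N/\log\log N)$ words. These methods pay in space because they lack the feedback by which MG reacts to a full table. That same feedback is what makes MG sequential.

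### 1.1 Our Contributions

We answer the question affirmatively for the infinite window. Below, $N$ bounds the stream length and $U$ is the size of the universe.

—*Frequency Estimation and Heavy Hitters* (Theorem 4.1): For every $\varepsilon\in[1/N,1)$, we give a batch-invariant summary with deterministic error at most $\varepsilon m$ that retains $O(1/\varepsilon)$ words between minibatches. A minibatch of size $\mu$ takes $\mathrm{polylog}(N,U)$ depth, $O(\mu+1/\varepsilon)$ amortized expected work, and $O(\mu+1/\varepsilon+\log^2(NU))$ scratch space. Randomness serves only to group equal keys and affects only the work.

—*Hardness of Misra-Gries* (Theorem 4.5): With the number $S$ of counters part of the input, computing the final MG summary is hard for the comparator circuit class CC. It is P-complete when elements are merged in consecutive groups of $2S$.

The space matches that of MG, which is optimal for deterministic algorithms when $1/\varepsilon$ is polynomially smaller than $N$ and $U$ [Wan24]. Compared with [TTW14], our work bound is amortized, and our depth is polylogarithmic in $N$ and $U$ rather than in $\mu$ and $1/\varepsilon$. We make no attempt to optimize the exponent.

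Our main tool is a data structure that we call a *lane counter*. It splits the universe into $O(\log(NU))$ ordered lanes, each running a form of Lossy Counting. A crowded lane throttles the lanes to its right, but never itself. This one-way feedback has short dependency chains, yet it keeps the lanes from all reaching their worst-case size together. The error of a lane counter is small on average over the lanes. By redrawing the lanes a polylogarithmic number of times, we make it small for every item.

### 1.2 Related Work

The closest work is [TTW14], whose model we adopt and whose batch update we use as a subroutine. Agarwal et al. [ACH+13] proved that MG summaries can be merged in any pattern, and Cafaro et al. [CPT16] gave a parallel version of Space-Saving [MAE06]. These results preserve the error bound, but the estimates depend on the pattern of merges. Reproducibility is a well-known goal in parallel algorithms [BFGS12]. For counting distinct elements, Karayel [Kar23] obtained an optimal-space randomized sketch whose state is independent of the execution tree.

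Linear sketches are batch-invariant by construction. Count-Min [CM05] uses $O(\varepsilon^{-1}\log(1/\delta))$ words and errs with probability $\delta$. Deterministic linear sketches such as CR-precis [GM07] use space at least quadratic in $1/\varepsilon$. ReliableSketch [WWL+24] achieves $O(\varepsilon^{-1}+\log(1/\delta))$ words with failure probability $\delta$, by passing overflow down a sequence of geometrically shrinking hashed layers. We use a similar cascade.

Several other ingredients are borrowed. Parallel prefix evaluation of queue recurrences is due to Greenberg et al. [GLM91]. Our exponential moment bound is in the spirit of the John-Nirenberg inequality [JN61]. We redraw lanes by multiplicative reweighting [LW94, Cla95], splitting ranges much as in the q-digest [SBAS04].

The class CC was introduced by Mayr and Subramanian [MS92] and is conjectured not to be contained in NC; see also [CFL14].

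## 2. PRELIMINARIES AND NOTATION

Items come from $[U]=\{1,\dots,U\}$. We write $m\le N$ for the current stream length and $f_x$ for the frequency of $x$. Let $y_+=\max\{y,0\}$, and take logarithms to base 2.

We use the work-depth model on a CRCW machine with words of $w=\Theta(\log(NU))$ bits, where $w\ge2$ and $2^w\ge\max\{N,U\}$. *Space* means the words retained between minibatches. Temporary memory is counted separately as *scratch*. A table of counters is regarded as a sparse vector, so the order of its entries in memory is not part of the state.

Given $\varepsilon\in[1/N,1)$, we fix two powers of two:

$$k=2^{\lceil\log(75/\varepsilon)\rceil},\qquad L=\min\{k,\,2^{\lceil\log w\rceil}\}.$$

Thus $2\le L<2w$, and $L\ge w$ whenever $k>L$.

On $n$ entries, prefix computations and selection take $O(n)$ work and $O(\log^2 n)$ depth or better [JáJ92]. Sorting takes $O(n\log n)$ work and $O(\log n)$ depth [Col88], and prefix computations also achieve $O(\log n)$ depth. Grouping by key takes $O(n)$ expected work and, with high probability, $O(\log n)$ depth [GSSB15]. By aborting a slow attempt and sorting instead, we make this depth bound hold always. We can therefore build histograms and add sparse vectors in linear expected work.

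**Misra-Gries Merging:** For nonnegative vectors $c$ and $a$, let $\varphi$ be the $(S+1)$-st largest entry of $c+a$, taken to be zero if at most $S$ entries are positive. Define

$$\mathtt{merge}_S(c,a)=(c+a-\varphi)_+,$$

where $\varphi$ is subtracted from every coordinate. To *fold* a sequence of vectors is to merge them in order, starting from zero. Folding single elements is the MG algorithm.

**Lemma 2.1 ([ACH+13, TTW14])** *Folding vectors of total mass $m$ leaves at most $S$ positive entries. Each entry is at most its true total and falls short of it by at most $m/(S+1)$.*

Indeed, a merge lowers each coordinate by at most $\varphi$ and removes mass at least $(S+1)\varphi$.

## 3. LANE COUNTER

In this section, we fix a partition of a set of items into $L$ intervals, called *lanes*, some of which may be empty. Let $\lambda(x)$ be the lane containing $x$. We prove the following theorem:

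**Theorem 3.1** *There is a deterministic streaming data structure, using $O(k)$ words, that maintains an estimate $c(x)$ for every item and a charge $e_\lambda\ge0$ for every lane. After $t\le N$ elements,*

$$f_x-e_{\lambda(x)}\le c(x)\le f_x\quad\text{for all }x,\qquad \sum_\lambda e_\lambda\le 3Lt/k.$$

*Its state after $n$ further elements can be computed deterministically in $O((n+k)w^3)$ work, $O(w^3)$ depth, and $O(nw+k)$ scratch.*

### 3.1 Stages

A lane counter is a cascade of *stages*. A stage has a parameter $b\le k/L$, a power of two. In step $t$, it receives an element $x_t$ and either *admits* or *rejects* it.

Place the lanes, from left to right, at the leaves of a complete binary tree of height $h=\log L$. For a node $v$, let $j(v,t)$ be the height of the lowest common ancestor of $v$ and $\lambda(x_t)$. The *drain* of $v$ in step $t$ is

$$d_v(t)=4^{-j(v,t)}/b.$$

For a set $I$ of steps, write $d_v(I)=\sum_{t\in I}d_v(t)$. Drains depend on the arriving elements and not on whether they are admitted.

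If $u$ is a child of $v$, then $j(u,t)$ equals $j(v,t)$ or $j(v,t)-1$. Hence

$$d_v(t)\le d_u(t)\le4d_v(t).\tag{1}$$

Among the nodes of height $i$, one has $j(v,t)=i$, and $2^{r-1}$ have $j(v,t)=i+r$ for $1\le r\le h-i$. Hence

$$\sum_{v\text{ of height }i}d_v(t)\le\tfrac32\cdot4^{-i}/b.\tag{2}$$

Every item has a counter, initially zero, and only positive counters are stored. The counters evolve by

$$c_t(x)=\Big(c_{t-1}(x)+\mathbf 1\{x=x_t\text{ and it is admitted}\}-d_{\lambda(x)}(t)\Big)_+.\tag{3}$$

To specify admission, we define the *pressure* $Y_v(t)$ of a node. At a leaf, it is the number of positive counters in that lane after step $t$. At a node $v$ of height $i\ge1$, with left child $v_0$ and right child $v_1$,

$$Y_v(t)=(Y_{v_0}(t)-2g_i)_++Y_{v_1}(t),\qquad g_i=2b(5i+2).$$

Such a node *blocks* step $t$ if $\lambda(x_t)$ lies under $v_1$ and $Y_{v_0}(t)>g_i$. The element $x_t$ is rejected exactly when some node blocks step $t$. This rule is not circular, because the lanes under $v_0$ are only drained in that step.

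**Lemma 3.2** *After $t\le N$ steps, a stage has rejected at most $t/4$ elements and has at most $56bL$ positive counters. If $b=1$, it has no positive counters and rejects nothing.*

### 3.2 Bounding the Pressure

Pressure is rarely much higher than it was at a given earlier time. The key point is that the scale of these fluctuations stays $O(b)$ all the way up the tree, although the number of lanes doubles at each level.

Set $\theta=1+1/(2b)$ and $A_i=2\cdot16^i$. Since $\theta^{2b}\ge2$, we have, for $i\ge1$,

$$A_{i-1}\,\theta^{-g_i}\le2^{4i-3}\cdot2^{-(5i+2)}=2^{-i-5}.\tag{4}$$

**Lemma 3.3** *For every node $v$ of height $i$ and every interval $I=(s,s']$ of steps,*

$$\sum_{t\in I}d_v(t)\,\theta^{(Y_v(t)-Y_v(s))_+}\le A_i\,d_v(I).$$

Proof. We use induction on $i$.

*Leaves.* Let $v$ be a leaf and write $d=d_v$. A *busy period* of an item in this lane is a maximal interval of steps after each of which its counter is positive.

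Suppose a busy period $P$ of $x$ starts inside an interval $J$. The counter starts from zero and is never truncated during $P$. So $d(P\cap J)$ is at most the number of copies of $x$ admitted in $P\cap J$. Different periods use different elements, and each element of this lane arrives in a step with $d(t)=1/b$. Therefore

$$\sum_{P\text{ starts in }J}d(P\cap J)\le b\,d(J).\tag{5}$$

Let $F(t)$ count the busy periods that start in $I$ and contain $t$. Every other period containing $t$ also contains $s$, so $(Y_v(t)-Y_v(s))_+\le F(t)$. Define

$$M_j=\sum_{t\in I}d(t)\binom{F(t)}{j}=\sum_{P_1,\dots,P_j}d(I\cap P_1\cap\dots\cap P_j).$$

The last sum ranges over tuples of distinct periods that start in $I$, listed in order of their starts. At most one period starts in each step.

A tuple $P_1,\dots,P_{j+1}$ contributes only if $P_{j+1}$ starts inside the interval $J=I\cap P_1\cap\dots\cap P_j$. Thus (5) gives $M_{j+1}\le bM_j$. Since $M_0=d(I)$, the binomial theorem yields

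$$\sum_{t\in I}d(t)\,\theta^{F(t)}=\sum_{j\ge0}(2b)^{-j}M_j\le2d(I).$$

*Internal nodes.* Let $v$ have height $i\ge1$. Abbreviate $g=g_i$, $A=A_{i-1}$, $Y_0=Y_{v_0}$, and $Y_1=Y_{v_1}$. Put

$$G_0(t)=\big((Y_0(t)-2g)_+-(Y_0(s)-2g)_+\big)_+,\qquad G_1(t)=(Y_1(t)-Y_1(s))_+.$$

Then $(Y_v(t)-Y_v(s))_+\le G_0(t)+G_1(t)$.

Call a step $t$ *hot* if $Y_0(t)>g$. In a hot step, nothing is admitted under $v_1$. Since $Y_1$ is a nondecreasing function of the leaf pressures under $v_1$, this implies $Y_1(t)\le Y_1(t-1)$. We split $I$ into three kinds of parts.

**(a)** Let $I_0$ be the longest prefix of $I$ consisting of hot steps, possibly empty. On $I_0$, we have $G_1=0$ and $G_0(t)\le(Y_0(t)-Y_0(s))_+$. By (1) and the induction hypothesis for $v_0$,

$$\sum_{t\in I_0}d_v(t)\,\theta^{G_0(t)+G_1(t)}\le A\,d_{v_0}(I_0)\le4A\,d_v(I).$$

**(b)** At a step that is not hot, $G_0(t)=0$.

**(c)** Let $J=(p,p']$ be any other maximal run of hot steps in $I$. Step $p$ is not hot, so $Y_0(p)\le g$. With $\Delta(t)=(Y_0(t)-Y_0(p))_+$, we get $G_0(t)\le(\Delta(t)-g)_+$ on $J$, and hence

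$$\theta^{G_0(t)}\le1+\theta^{-g}\theta^{\Delta(t)}.$$

Apply the induction hypothesis for $v_0$ to a prefix $J'$ of $J$. By (1) and (4),

$$\sum_{t\in J'}d_v(t)\,\theta^{G_0(t)}\le(1+4A\theta^{-g})\,d_v(J')\le2d_v(J').$$

This holds for every prefix, and $\theta^{G_1(t)}$ is nonincreasing on $J$. Summation by parts therefore gives

$$\sum_{t\in J}d_v(t)\,\theta^{G_0(t)+G_1(t)}\le2\sum_{t\in J}d_v(t)\,\theta^{G_1(t)}.$$

By (1) and the induction hypothesis for $v_1$, parts (b) and (c) together contribute at most

$$2\sum_{t\in I}d_v(t)\,\theta^{G_1(t)}\le2A\,d_{v_1}(I)\le8A\,d_v(I).$$

Adding part (a), the total is at most $12A\,d_v(I)\le A_i\,d_v(I)$. □

Proof of Lemma 3.2. If $b=1$, an admitted element is drained in the step in which it arrives. All pressures stay zero and nothing is rejected. Now let $b\ge2$, so that $L\ge w\ge\log N$, and let $I=(0,t]$.

*Rejections.* If a node $v$ of height $i$ blocks step $s$, then $d_v(s)=4^{-i}/b$ and $Y_{v_0}(s)>g_i$. All pressures are initially zero. By (1), Lemma 3.3, and (4), the number of steps blocked by $v$ is at most

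$$b4^i\,\theta^{-g_i}\sum_{s\in I}d_{v_0}(s)\,\theta^{Y_{v_0}(s)}\le b4^i\,\theta^{-g_i}A_{i-1}\cdot4d_v(I)\le b4^i\,2^{-i-3}\,d_v(I).$$

By (2), the nodes of height $i$ together block at most $\frac32\cdot2^{-i-3}t$ steps. Summing over $i\ge1$ gives at most $3t/16$ rejections.

*Counters.* The drain of the root is the same in every step. Keeping only the last term in Lemma 3.3 gives $\theta^{Y_{\mathrm{root}}(t)}\le A_ht$. Using $4h+1\le3L$ and $\log t\le L$, we obtain

$$Y_{\mathrm{root}}(t)\le2b(4h+1+\log t)\le8bL.$$

Each internal node satisfies $Y_{v_0}+Y_{v_1}\le Y_v+2g_i$. The sum of the leaf pressures is therefore at most

$$8bL+\sum_{i\ge1}\frac{L}{2^i}\cdot4b(5i+2)=56bL.\qquad\square$$

### 3.3 Maintaining the Lane Counter

Proof of Theorem 3.1. We keep stages $q=0,1,\dots,\log(k/L)$, with parameters $b_q=k/(2^qL)$. Stage $0$ reads the input, and stage $q+1$ reads the elements rejected by stage $q$. The last stage rejects nothing, so every element is admitted exactly once.

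Let $c(x)$ be the sum of the counters of $x$ over all stages. Let $e_\lambda$ be the total drain applied to lane $\lambda$ over all stages. The bounds on $c(x)$ follow from (3). By Lemma 3.2, stage $q$ sees at most $t/4^q$ elements. Thus (2), with $i=0$, gives

$$\sum_\lambda e_\lambda\le\sum_q\frac{3}{2}\cdot\frac{t}{4^qb_q}\le\frac{3Lt}{k}.$$

There are at most $\sum_q56b_qL\le112k$ positive counters. Counters and charges are multiples of $1/(kL)$ of size $O(N)$, so each is stored exactly in $O(1)$ words.

**Work and Depth Analysis:** We process the stages in order, and within a stage we process the lanes from left to right. Each lane handles all new steps at once.

Throughout, we keep the pressure at every new step for each maximal subtree whose lanes are all finished. There are at most $h+1$ such subtrees. They are precisely the left children consulted by the next lane, so they determine which of its elements are admitted. For that lane, we proceed as follows:

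**(1)** Compute the prefix sums of its drains. Sort its admitted elements by item and then by time, together with its old counters.

**(2)** Between consecutive admissions of an item, recurrence (3) acts on the counter by a map of the form $y\mapsto\max\{y+\alpha,\beta\}$. These maps are closed under composition. A segmented prefix computation therefore gives the value of each counter at each of its admissions and at the end.

**(3)** Between admissions, a counter only decreases. A binary search in the drain sums finds the last step at which it is positive. This describes the times at which counters are positive by $O(n+k)$ intervals in all, disjoint for each item.

**(4)** Sort the endpoints of these intervals and take prefix sums to obtain the pressure of the lane at every step. Combine it with the stored pressures for each subtree that is now finished.

A lane takes $O((n+k)w)$ work and $O(w)$ depth. There are $O(w)$ lanes in each of $O(w)$ stages, and the stored pressures occupy $O(nw)$ words. The procedure evaluates the sequential recurrence exactly. □

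## 4. FREQUENCY ESTIMATION AND HEAVY HITTERS

We now state the main result.

**Theorem 4.1** *Let $\varepsilon\in[1/N,1)$. There is a deterministic streaming algorithm that retains $O(1/\varepsilon)$ words and, after any $m\le N$ elements, provides estimates $\hat f_x\in[f_x-\varepsilon m,\,f_x]$ for all $x\in[U]$.*

*Given its current state and a minibatch of size $\mu$, its exact state after the minibatch can be computed in $O(w^9)$ depth and $O(\mu+1/\varepsilon+w^2)$ scratch, where $w=\Theta(\log(NU))$. The expected work is $O(\mu+1/\varepsilon)$ amortized over the minibatches, and $O(\mu+w^7/\varepsilon)$ for any single minibatch.*

The nonzero estimates can be listed in $O(1/\varepsilon)$ expected work by adding the stored vectors. For $\phi>\varepsilon$, reporting the items with $\hat f_x\ge(\phi-\varepsilon)m$ gives a batch-invariant set of $\phi$-heavy hitters.

We first give an algorithm with a polylogarithmic overhead in work, and then remove the overhead.

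### 4.1 The Basic Parallel Algorithm

**Lemma 4.2** *There is a deterministic streaming algorithm that retains $O(k)$ words and provides estimates in $[f_x-73m/k,\,f_x]$. Its state after $n$ further elements can be computed deterministically in $O((n+k)w^7)$ work, $O(w^7)$ depth, and $O(n+k+w^2)$ scratch.*

The average charge in a lane counter is $O(t/k)$, but one lane may be charged much more. We keep redrawing the lanes so that no item stays in expensive lanes for long.

**Schedule:** We keep an *archive*, a vector updated by $\mathtt{merge}_k$. Let $E=wL/2$. Each of the first $E$ elements forms a segment of its own and is merged directly into the archive.

For $j\ge0$, *epoch* $j$ covers the positions in $(2^jE,\,2^{j+1}E]$. It consists of $w$ *phases*, and each phase consists of $L/2$ *segments* of length $2^j$. Set

$$\tau=3L\cdot2^j/k.$$

By Theorem 3.1, a lane counter run on one segment incurs total charge at most $\tau$.

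---

**Algorithm 1:** One epoch.

Give every item of $[U]$ weight $1$. In each phase:

1. Let $W$ be the current total weight. For $1\le i<L/2$, make a *pivot* of the least item whose prefix weight is at least $2iW/L$. The pivots cut the other items into $L/2$ lanes, possibly empty. Give each lane *debt* $0$.
2. For each segment of the phase:
   - (a) Count occurrences of pivots exactly. Feed the other elements to a new lane counter on the current lanes, padded with empty lanes to make $L$.
   - (b) At the end of the segment, merge the vector of pivot counts and lane-counter estimates into the archive. Add each lane's charge to its debt.
   - (c) *Hit* every nonempty lane whose debt is at least $\tau$. That is, double the weights of its items, make its least weighted median a pivot, and replace the lane by the two intervals on either side, each with debt $0$.

---

The estimate of an item is its archive entry plus its pivot count or lane-counter estimate in the current segment. When $k=L$, the lane counters store no items, and the algorithm relies on the pivots.

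**Claim 4.3** *There are never more than $L$ lanes, and all estimates lie in $[f_x-73m/k,\,f_x]$.*

Proof. A phase incurs total charge at most $\tau L/2$, and every hit erases a debt of at least $\tau$. So a phase has at most $L/2$ hits, and there are at most $L$ lanes.

Each lane starts the phase with weight at most $2W/L$. Doubling a lane and splitting it at its median preserves this bound. Hence each hit adds at most $2W/L$ to the total weight, which therefore at most doubles during a phase.

The total weight in an epoch thus never exceeds $2^wU\le2^{2w}$. An item's weight doubles whenever its lane is hit, so this happens at most $2w$ times per epoch.

Fix an item $x$. Divide the segments of epoch $j$ in which $x$ is not a pivot into runs, ending a run when the lane of $x$ is hit or the phase ends. There are at most $3w$ runs, counting an unfinished one. The lane's debt is below $\tau$ before the last segment of a run, and that segment adds at most $\tau$. By Theorem 3.1, the lane counters of this epoch undercount $x$ by at most

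$$3w\cdot2\tau=36\cdot2^jE/k.$$

If position $m$ lies in epoch $j$, then $2^jE<m$. Summing over epochs gives a loss of at most $72m/k$. By Lemma 2.1, the archive loses at most another $m/k$. No step overcounts. □

**Claim 4.4** *The algorithm retains $O(k)$ words. The current weights can be reconstructed from its state in $O(w^4)$ sequential time and $O(w^2)$ scratch.*

Proof. The archive, lane counter, pivots, pivot counts, debts, and stream position take $O(k)$ words.

We do not store the weights. Instead, for each phase of the current epoch, we store the binary forest recording which lanes were hit. It has $L/2$ roots and at most $L/2$ internal nodes, so it is encoded in $O(L)$ bits. The $w$ forests occupy $O(L)$ words.

The weights at the start of a phase determine its initial lanes. The point at which a lane splits depends only on the weights of its own items, and these are changed only by hits on that lane and its ancestors in the forest. So the order of the hits is irrelevant, and replaying the forests recovers the weights.

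The weight function is constant on each of $O(Lw)$ intervals, with values that are powers of two at most $2^{2w}$. The replay finds $O(Lw)$ pivots, each by one scan of these intervals. Since $L<2w$, the bounds follow. □

Proof of Lemma 4.2. Space and accuracy follow from the two claims.

There are at most $w$ epochs, so the entire stream has $O(w^3)$ segments. Cut the $n$ new elements into $w$ nearly equal parts, and also at the segment boundaries. This gives $O(w^3)$ pieces, each of length at most $\lceil n/w\rceil$, which we process in order.

For each piece, we locate its elements among the pivots by binary search, count the pivots, and apply Theorem 3.1 to the rest. At a segment boundary, we update the archive by sorting and update the lanes using Claim 4.4.

A piece of length $n'$ takes $O((n'+k)w^3+w^4)$ work, $O(w^4)$ depth, and $O(n'w+k+w^2)$ scratch. Summing the work and depth over the pieces proves the lemma. □

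### 4.2 Improvement: Work

To remove the overhead, we shorten the stream by a factor of $R=w^7$ before the basic algorithm sees it. The shortening uses fixed stream positions, so it preserves invariance.

Proof of Theorem 4.1. Divide the stream, starting from its first element, into *chunks* of $k$ elements and *blocks* of $R$ chunks. Within each block, fold the chunk histograms using $\mathtt{merge}_k$, starting from zero.

When a block ends with result $a$, send $\lfloor a(x)/R\rfloor$ copies of each item $x$ to the basic algorithm, in increasing order of $x$. A block sends at most $k$ elements.

The state consists of the stream position, the histogram of the unfinished chunk, the fold of the unfinished block, and the state of the basic algorithm. It occupies $O(k)=O(1/\varepsilon)$ words and is a function of the stream so far. The estimate $\hat f_x$ is the sum of the entries for $x$ in the histogram and the fold, plus $R$ times the basic algorithm's estimate.

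No step overcounts, and there are three sources of loss:

- The folds lose at most $m/k$, by Lemma 2.1.
- Rounding loses less than $R$ in each of at most $m/(kR)$ blocks, for at most $m/k$ in total.
- The basic algorithm receives at most $m/R$ elements. After scaling by $R$, it loses at most $73m/k$.

The total is at most $75m/k\le\varepsilon m$.

To ingest a minibatch, we process the blocks that it meets in parallel, folding the chunks of each block in order. This takes $O(\mu+k)$ expected work and $O(Rw^2)=O(w^9)$ depth.

Suppose $T\ge1$ blocks are completed. We sort and concatenate their outputs and apply Lemma 4.2 once, to at most $Tk$ elements. This takes $O(TkR)$ work and $O(w^7)$ depth. If no block is completed, the basic algorithm is not called.

Since $T\le\mu/(kR)+1$, a single minibatch costs $O(\mu+kR)$ expected work and $O(\mu+k+w^2)$ scratch. Over the whole stream, the values of $T$ sum to at most $m/(kR)$. All calls to the basic algorithm therefore cost $O(m)$ work together, which gives the amortized bound. □

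Randomness enters only when grouping by key in the folds. Sorting instead makes the parallel procedure deterministic, at the cost of an $O(\log k)$ factor in work.

### 4.3 Hardness of Misra-Gries

We finish by showing why we did not fast-forward MG itself. A *comparator gate* replaces the bits $(u,v)$ on two wires by $(u\wedge v,\,u\vee v)$. Evaluating a circuit of such gates is complete for CC [MS92, CFL14], and evaluating a monotone Boolean circuit is P-complete [Gol77]. All reductions here use logarithmic space.

**Theorem 4.5** *Given $S$, a stream, and an item, consider deciding whether the item has a positive counter after the stream is folded using $\mathtt{merge}_S$. This problem is*

*(a) CC-hard if the elements are merged one at a time; and*

*(b) P-complete if they are merged in consecutive groups of $2S$.*

Proof. We represent each of $n\ge2$ wires by an item, its *name*, whose counter equals the bit on the wire. All other counters are zero between gates. Initially, we feed in the names of the wires carrying $1$.

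**(a)** Let $S=n$. To apply a comparator to two wires with bits $u$ and $v$, first feed in each of the other $n-2$ names once. This causes no decrement and leaves $n-2+u+v$ positive counters.

Next feed in three new items $y_1,y_2,y_3$. The item $y_{3-u-v}$ triggers a decrement. This restores the other wires to their bits and erases the two old names and the new items seen so far. The remaining $u+v$ new items enter with count $1$ and cause no further decrement.

Now $y_2$ has count $u\wedge v$ and $y_3$ has count $u\vee v$. They become the new names of the two wires.

**(b)** For the moment, keep $S=n$ and allow groups of any size up to $2n$. Singleton groups give comparators. We add a gate that replaces $(u,v)$ by $(z,z)$, where $z=u\vee v$, using two groups.

The first group has two copies of each of the other $n-2$ names and two copies of each of two new items $y_1,y_2$. These $n$ entries are now at least $2$, so the cutoff is $z$. The old names vanish, $y_1$ and $y_2$ have count $2-z$, and every other wire has its bit plus $2-z$.

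The second group has two copies of each of two new items $y_3,y_4$. Exactly $n+2$ entries are now positive, and the two smallest equal $2-z$. This is therefore the cutoff. The other wires return to their bits, $y_1$ and $y_2$ vanish, and $y_3$ and $y_4$ both have count $z$.

With $v=0$, this gate copies a bit. We can thus evaluate any AND or OR gate by copying its inputs to two unused wires and applying a comparator to the copies. This simulates a monotone circuit.

Finally, take $S=n+1$ and pad each group to length $2S$ with copies of one extra item. Every group contains at least two such copies, and every cutoff above is at most $2$. So the extra item's entry is always at least the cutoff, and the $(n+2)$-nd largest entry with it equals the $(n+1)$-st largest without it. The other counters evolve as before. Membership in P is immediate.

In both reductions, the current name of a wire is determined by the last gate that touched it, so the stream can be written in logarithmic space. □

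## 5. CONCLUSION

In the infinite window setting, the answers of a deterministic frequency summary need not depend on how the stream is batched. This can be achieved with $O(1/\varepsilon)$ retained words, amortized linear expected work, and depth polylogarithmic in $N$ and $U$. Reproducing the Misra-Gries summary in such depth and polynomial work would place CC inside NC.

We leave open whether the depth can be made polylogarithmic in $\mu$ and $1/\varepsilon$ alone, whether the work bound can hold for every minibatch, and whether the result extends to sliding windows.
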